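\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Weq}{\mathscr{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Converse Theorems and Dimension Lower Bounds for Velocity Analysis of Discrete-Time Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the reach of velocity analysis, in which Lyapunov and storage functions see the state only through its increment. We allow nonlinear coordinates and redundant states, and we count the states that are needed. Consider a $\mathcal C_1$ discrete-time system with $n$ states and $m$ inputs whose forced equilibria are all globally asymptotically stable. We show that its state can be lifted to dimension $n+m+1$ such that each equilibrium has its own velocity Lyapunov function. For $n\ge3$ and $1\le m\le n$, this number is optimal: there is a smooth deadbeat system for which every continuous injective lifting to dimension $n+m$ fails. If the functions have to be convex, then for $n\ge2$ no finite dimension suffices in general. Finally, after a quadratic lifting to dimension at most $3n-1$, incremental dissipativity with a quadratic supply implies velocity dissipativity on compact sets with the same supply. Among liftings that do not depend on the system, this dimension is optimal for $n=2^k+1$, $k\ge1$.
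\end{abstract}

\section{Introduction}

A system that has to track setpoints or reject constant loads should be stable at each of its forced equilibria, whose location is often unknown. This property is called universal shifted stability \cite{KWTct}. The Krasovskii method is well suited to it, since a function of the velocity can be evaluated without knowing the equilibrium \cite{KKS,KWTct}.

For \emph{Discrete-Time} (DT) systems, Koelewijn, Weiland and T\'oth \cite[Theorem~7]{KWT} have shown that a decreasing positive definite function of $x(t+1)-x(t)$ proves universal shifted stability. They also introduced the corresponding notion of velocity dissipativity and gave a convex test for it. These are sufficient conditions, and they depend on the realization. For instance, a trajectory that passes through $2,1,0$ under a constant input has the same velocity twice, so no function of the velocity decreases strictly along it. A change of coordinates removes this particular obstruction. Therefore, to know how far the method can be taken, one has to ask what it proves in the best realization, and how large that realization has to be.

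The existing converse results do not answer this question. Converse Lyapunov theorems \cite{JW,KT} produce functions of the state. Similarly, the implication from incremental passivity to Krasovskii passivity in \cite{KMC} does not require the storage to be a function of the velocity alone. Linearizing coordinates and Koopman embeddings, see \cite{KS,YM}, concern the flow around one equilibrium or trajectory, whereas here one realization has to serve a family of possibly noninvertible maps. We are not aware of an earlier converse for the DT velocity method, or of a lower bound on the number of states that it needs.

Our contributions are the following.
\begin{enumerate}
\item[\bf C1:] If all forced equilibria of a $\mathcal C_1$ system with $n$ states and $m$ inputs are globally asymptotically stable, then $\min\{n+m+1,3n-1\}$ lifted states give a velocity Lyapunov function for each equilibrium. If the lifting may also use the input, then $n+m+1$ states give a single function for any compact set of equilibrium inputs. (Theorems~\ref{thm:converse} and~\ref{thm:single})
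\item[\bf C2:] The first of these bounds is exact for $n\ge3$ and $1\le m\le2^{\lceil\log_2n\rceil}$, and for all $m\ge1$ if $n=2^k+1\ge3$. With convex functions and $n\ge2$, no finite bound exists. (Theorems~\ref{thm:lower} and~\ref{thm:convex})
\item[\bf C3:] For $n\ge2$, we characterize the liftings under which incremental dissipativity with a quadratic supply always implies velocity dissipativity on compact sets. (Theorem~\ref{thm:dissip})
\end{enumerate}

The tools have classical origins. The generic liftings in C1 follow the approach to embedding theorems in \cite{SYC}. However, we do not make the velocity determine the state. We only bound the number of times that the resulting ambiguity can occur in succession. The quadratic lifting is polynomial multiplication, the standard example of a nonsingular symmetric bilinear map. The least output dimension of such a map on $\R^n$ is known to be $2n-1$ for $n=2^k+1\ge3$, see \cite{WX}. Borsuk--Ulam arguments for inscribed trapezoids and parallelograms appear in \cite{FH1,FH2,Crabb}, and the parity count that we use is familiar from mass partition problems \cite{Ramos}. The additional step in C2 is to find an unavoidable family of parallelograms that fits into the trajectories of one stable system with $m$ inputs.

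Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:converse} contains the converse results and Section~\ref{sec:lower} the lower bounds. Dissipativity is treated in Section~\ref{sec:dissip}. Two examples follow in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendix.

\medskip\noindent\textbf{Notation:}
$\norm{\cdot}$ is the Euclidean norm and $e_1$ is the first unit vector. Smooth means $\mathcal C_\infty$. The $t$-th iterate of a map $g$ is $g^t$. A continuous map is proper if preimages of compact sets are compact. $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions. A continuous $V:\R^N\to\R$ belongs to $\mathcal Q_0$ if $\alpha_1(\norm\eta)\le V(\eta)\le\alpha_2(\norm\eta)$ for some $\alpha_1,\alpha_2\in\mathcal K$. For a signal $\xi$, we write $\xi_\Delta(t)=\xi(t+1)-\xi(t)$.

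\section{Equilibrium-Free Stability and Liftings}\label{sec:setting}
\subsection{Nonlinear system}

As in \cite{KWT}, the systems under study are
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),w(t)),\qquad z(t)=h(x(t),w(t)),
\end{equation}
with $x(t)\in\R^n$, $w(t)\in\R^m$, $n,m\ge1$, and $f,h\in\mathcal C_1$. Let $f_w=f(\cdot,w)$, and let $\Weq$ be the set of all $w_*$ for which $f_{w_*}$ has a fixed point.

\begin{definition}[Global universal shifted stability]
The system \eqref{eq:sys} is \emph{globally Universally Shifted Asymptotically Stable} (USAS) if, for each $w_*\in\Weq$, the map $f_{w_*}$ has a Lyapunov stable fixed point $\kappa(w_*)$ that attracts every point of $\R^n$. It is \emph{deadbeat} if, for each $w_*\in\R^m$, some iterate of $f_{w_*}$ is constant.
\end{definition}

By continuity of $f$, a deadbeat system is globally USAS, with $\Weq=\R^m$.

\subsection{Lifted velocity stability}

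A \emph{lifting of dimension $N$} is a continuous injective map $\varphi:\R^n\to\R^N$. The signal $\xi=\varphi(x)$ is the state of an equivalent realization of \eqref{eq:sys} on $\varphi(\R^n)$. Under a constant input $w_*$, its velocity is $\xi_\Delta(t)=F_{w_*}(x(t))$, where
\[
F_{w_*}(x):=\varphi(f_{w_*}(x))-\varphi(x).
\]

\begin{definition}[Certifying lifting]\label{def:cert}
A function $V\in\mathcal Q_0$ is a \emph{velocity Lyapunov function at $w_*$} if
\begin{equation}\label{eq:decrease}
V(\xi_\Delta(t+1))<V(\xi_\Delta(t))\quad\text{whenever }\xi_\Delta(t)\ne0,
\end{equation}
along all trajectories with $w\equiv w_*$. A lifting is \emph{certifying} if it has a velocity Lyapunov function at every $w_*\in\Weq$.
\end{definition}

The strict condition in \cite[Theorem~7]{KWT} corresponds to $\varphi=\mathrm{id}$ with the same $V$ for all $w_*$. Its proof treats one equilibrium at a time, so it applies equally when $V$ depends on $w_*$. We will consider both variants. Note that a lower bound for Definition~\ref{def:cert} also holds for a common $V$.

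\subsection{Parallelogram-free liftings}

A \emph{parallelogram} of $\varphi$ is a quadruple $(a,b,c,d)$ of points of $\R^n$ with
\begin{equation}\label{eq:par}
\varphi(b)-\varphi(a)=\varphi(d)-\varphi(c),\qquad a\ne b,\quad a\ne c.
\end{equation}
If $\varphi$ has none, then a nonzero lifted velocity determines both the current and the next state. Let $\nu(n)=3n-1$ for odd $n$ and $\nu(n)=3n-2$ for even $n$.

\begin{lemma}[Parallelograms]\label{lem:par}
\begin{enumerate}
\item[(i)] There is a homogeneous quadratic map $\psi$ such that $\Phi(x)=(x,\psi(x))$ is a lifting of dimension $\nu(n)$ without parallelograms.
\item[(ii)] If $(a,b,c,d)$ is a parallelogram of a lifting $\varphi$, then one of the lists
\begin{equation}\label{eq:lists}
(a,b,c,d),\qquad(a,b,d),\qquad(c,a,b)
\end{equation}
consists of distinct points and has equal first and last increments under $\varphi$.
\end{enumerate}
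\end{lemma}
\begin{proof}See Appendix~\ref{pf:par}.\end{proof}

\section{Converse Velocity Analysis}\label{sec:converse}

We first show that, once liftings are allowed, the velocity method captures all globally USAS systems.

\begin{theorem}[Converse velocity theorem]\label{thm:converse}
If \eqref{eq:sys} is globally USAS, then it has a certifying lifting of dimension $\min\{n+m+1,\nu(n)\}$. The lifting can be taken to be a smooth embedding for which every $F_{w_*}$, $w_*\in\Weq$, is proper, and the velocity Lyapunov functions can be taken smooth and radially unbounded.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:converse}.\end{proof}

With these properties, $V\circ F_{w_*}$ is a radially unbounded strict Lyapunov function for $f_{w_*}$. Hence, the conclusion of Theorem~\ref{thm:converse} is equivalent to global USAS. No invertibility or exponential convergence is assumed. For a single-input system of any order, a change of coordinates and two redundant states are enough.

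The same number $n+m+1$ also yields one function for many equilibria, as used in \cite{KWT}, provided that the lifting has access to the input.

\begin{theorem}[Converse with a common function]\label{thm:single}
Let \eqref{eq:sys} be globally USAS and let $W\subseteq\Weq$ be compact. Then there are a smooth embedding $\varphi:\R^{n+m}\to\R^{n+m+1}$ and a smooth $V\in\mathcal Q_0$ such that $\xi=\varphi(x,w)$ satisfies \eqref{eq:decrease} for every constant input in $W$ and every $x(0)\in\R^n$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:single}.\end{proof}

Here, $(x,w)$ can be read as the state of the system \eqref{eq:sys} preceded by a unit delay.

\section{Lower Bounds}\label{sec:lower}
\subsection{The number of redundant states}

Next, we show that the dimension in Theorem~\ref{thm:converse} is needed. Let $\rho(2)=1$, and let $\rho(n)=2^{\lceil\log_2n\rceil}$ for $n\ge3$.

\begin{theorem}[Unavoidable repetition of the velocity]\label{thm:lower}
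For all $n\ge2$ and $m\ge1$, there is a smooth deadbeat system \eqref{eq:sys} with the following property. For every lifting of dimension $N\le n+\min\{m,\rho(n)\}$, some trajectory with a constant input satisfies
\[
\xi_\Delta(\tau)=\xi_\Delta(0)\ne0\quad\text{for }\tau=1\text{ or }\tau=2.
\]
Hence, no such lifting is certifying. If $m\le n$, the equilibrium map $\kappa$ of this system is injective.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:lower}.\end{proof}

The lifting may be chosen with full knowledge of the system and need not be differentiable. Moreover, a repeated velocity rules out \eqref{eq:decrease} for every function $V$, continuous or not. For $m\le n$, the system also satisfies the bijectivity assumption on the equilibria in \cite[Assumption~1]{KWT}.

Let $N_*(n,m)$ be the least $N$ such that every globally USAS system \eqref{eq:sys} has a certifying lifting of dimension $N$. Theorems~\ref{thm:converse} and~\ref{thm:lower} give the following.

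\begin{corollary}[Exact dimension]\label{cor:exact}
For $n\ge2$ and $m\ge1$,
\[
n+1+\min\{m,\rho(n)\}\le N_*(n,m)\le\min\{n+m+1,\nu(n)\}.
\]
In particular, $N_*(2,m)=4$, and
\begin{align*}
N_*(n,m)&=n+m+1&&\text{if }n\ge3\text{ and }m\le2^{\lceil\log_2n\rceil},\\
N_*(n,m)&=\min\{n+m+1,\,3n-1\}&&\text{if }n=2^k+1,\ k\ge1.
\end{align*}
\end{corollary}

Thus, for $n=2^k+1\ge3$, each additional input costs exactly one state up to $m=2n-2$, and further inputs cost nothing.

\subsection{Common and convex functions}

The matrix inequality in \cite[Theorem~6]{KWT} searches for a function that is both quadratic and common to all inputs. Either restriction alone makes a converse with liftings of the state impossible.

\begin{theorem}[No finite dimension]\label{thm:convex}
For all $n\ge2$ and $m\ge1$, there is a smooth deadbeat system \eqref{eq:sys} such that, for every lifting $\varphi:\R^n\to\R^N$ of any dimension $N$,
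\begin{enumerate}
\item[(i)] no single function is a velocity Lyapunov function at all $w_*$;
\item[(ii)] at some $w_*$, there is no velocity Lyapunov function with convex sublevel sets.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:convex}.\end{proof}

Part (i) shows that $V$ has to depend on $w_*$ in Theorem~\ref{thm:converse}. Part (ii) excludes, in particular, all functions $\xi_\Delta^\top M(w_*)\xi_\Delta$.

\section{The Relation between Incremental and Velocity Dissipativity}\label{sec:dissip}

We now turn to time-varying inputs and a supply $\mathsf s(w,z)=w^\top Qw+2w^\top Sz+z^\top Rz$. Following \cite{KWT}, the system \eqref{eq:sys} is $(Q,S,R)$-\emph{Incrementally Dissipative} (ID) if a continuous $V_{\mathrm i}(x,\tilde x)\ge0$, vanishing exactly for $x=\tilde x$, satisfies
\begin{equation}\label{eq:id}
V_{\mathrm i}(x(t+1),\tilde x(t+1))-V_{\mathrm i}(x(t),\tilde x(t))\le\mathsf s\big(w(t)-\tilde w(t),z(t)-\tilde z(t)\big)
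\end{equation}
for all pairs of trajectories. It is $(Q,S,R)$-\emph{Differentially Dissipative} (DD) if the analogous inequality holds for the variations along trajectories. For DD, we consider storage functions $x_\delta^\top M(x)x_\delta$ with $M$ bounded and uniformly positive definite. Finally, the lifted system is $(Q,S,R)$-\emph{Velocity Dissipative} (VD) on $X\subseteq\R^n$ if a single $V\in\mathcal Q_0$ satisfies
\begin{equation}\label{eq:vd}
V(\xi_\Delta(t+1))-V(\xi_\Delta(t))\le\mathsf s(w_\Delta(t),z_\Delta(t))
\end{equation}
along all trajectories whose state remains in $X$.

\begin{theorem}[VD from ID]\label{thm:dissip}
Let $\varphi$ be a lifting of $\R^n$.
\begin{enumerate}
\item[(i)] If $\varphi$ has no parallelogram, then for every $(Q,S,R)$-ID system and every compact $X$, the lifted system is $(Q,S,R)$-VD on $X$.
\item[(ii)] If $\varphi$ has a parallelogram and $n\ge2$, then there are a compact $X$ and a smooth system that is $(I,0,-I)$-ID and $(I,0,-I)$-DD, for which the lifted system is not $(\gamma^2I,0,-I)$-VD on $X$ for any $\gamma$.
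\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:dissip}.\end{proof}

In \cite[Section~5]{KWT}, the implication from DD to VD is obtained by comparing the two matrix inequalities for a constant $M$. Part (ii) with $\varphi=\mathrm{id}$ shows that the implication fails for a state-dependent $M$, even with an arbitrary loss in the gain. On the other hand, DD with $R\preceq0$ implies ID with the same supply \cite[Theorem~13]{KWT}. Hence, part (i) restores the implication on compact sets after the quadratic lifting $\Phi$.

A repeated velocity in Theorem~\ref{thm:lower} is a parallelogram, since a deadbeat system has no nonconstant periodic trajectory under a constant input. Taking $m=\rho(n)$ there, we obtain the following.

\begin{corollary}[System-independent liftings]
For $n\ge2$, the least dimension of a lifting for which the conclusion of Theorem~\ref{thm:dissip}(i) holds lies between $n+\rho(n)+1$ and $\nu(n)$. It equals $3n-1$ if $n=2^k+1$, $k\ge1$.
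\end{corollary}

\section{Examples}\label{sec:example}

To illustrate Theorem~\ref{thm:dissip}, consider the scalar system defined by
\[
z(t)=x(t)+x(t)^3,\qquad z(t+1)=\tfrac14z(t)+\tfrac34w(t).
\]
By convexity of the square, it is $(1,0,-1)$-ID with storage $\frac43(z-\tilde z)^2$. For $w\equiv-2/3$ and $x(0)=2$, the state passes through $2,1,0$ and remains in $X=[-2,2]$. As $x_\Delta(0)=x_\Delta(1)$ and $z_\Delta(0)=-8$, the system has no finite gain in the sense of \eqref{eq:vd} with $\xi=x$. For $\xi=(x,x^2)$, the same storage can be written in terms of $\eta=\xi_\Delta$ as
\[
V(\eta)=\frac43\Big(\eta_1+\frac{\eta_1^3}4+\frac{3\eta_2^2}{4\eta_1}\Big)^2,\qquad V(0)=0.
\]
This function is continuous on the lifted increments of $X$, where $|\eta_2|\le4|\eta_1|$, and it certifies the gain $1$.

The second example shows the mechanism behind Theorem~\ref{thm:lower}. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $b(w)=1/(1+e^{-w_1})$ and
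\[
f(x,w)=b(w)\,\chi\Big(\frac{x-b(w)}{1-b(w)}\Big).
\]
Then $f_w^2\equiv0$, and the trajectory from $1$ passes through $1,b(w),0$. For any lifting $\varphi:\R\to\R$, the intermediate value theorem gives a $w$ with $\varphi(b(w))=(\varphi(0)+\varphi(1))/2$. For this input, the lifted velocity repeats. Hence, no change of coordinates is certifying, and Theorem~\ref{thm:converse} gives $N_*(1,m)=2$.

\section{Conclusions}\label{sec:concl}

We have shown that, with one function per equilibrium, velocity analysis is necessary and sufficient for global USAS after a change of coordinates and the addition of $m+1$ states. For $n\ge3$ and $m\le n$, fewer states do not suffice in general. For $n\ge2$, convex functions admit no such converse. We have also characterized the liftings that turn incremental dissipativity into velocity dissipativity on compact sets. Two questions remain open. The bounds in Corollary~\ref{cor:exact} do not meet for general $n$ when $m>\rho(n)$. Furthermore, the systems in Theorems~\ref{thm:lower} and~\ref{thm:convex} use an unbounded set of constant inputs, and we have not determined the optimal dimension for compact input sets.

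\appendix
\section{Proofs}

We will use the following standard fact twice.
\begin{itemize}
\item[(G)] Let $\Psi(y,\sigma)\in\R^e$ be $\mathcal C_1$, where $y$ ranges over a manifold of dimension less than $e$, and let $\Psi(y,\cdot)$ be affine and surjective for each $y$. Then, for almost every $\sigma$, the map $\Psi(\cdot,\sigma)$ has no zero.
\end{itemize}
Indeed, $\Psi^{-1}(0)$ is a $\mathcal C_1$ manifold of dimension less than $\dim\sigma$, so its projection to the $\sigma$-space has measure zero.

\subsection{Proof of Lemma~\ref{lem:par}}\label{pf:par}

(i) Identify $x$ with a real polynomial of degree less than $n$ if $n$ is odd, and with a complex polynomial of degree less than $n/2$ if $n$ is even. Let $\psi(x)=x^2$, which has $2n-1$ and $2n-2$ real coefficients, respectively. Then $\Phi(b)-\Phi(a)=(b-a,(b-a)(b+a))$. Polynomial rings over a field have no zero divisors. Hence, for $a\ne b$, this vector determines $b-a$ and $b+a$, and thus $(a,b)$.

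(ii) By \eqref{eq:par} and injectivity, also $c\ne d$ and $b\ne d$. The only coincidences left are $b=c$ and $a=d$. They cannot both hold, as this would give $\varphi(a)=\varphi(b)$. Take the second list if $b=c$, the third if $a=d$, and the first otherwise.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{pf:converse}

Let $Y\subseteq\R^q$, let $g:Y\to Y$ be continuous, let $\varphi:\R^q\to\R^N$ be a lifting, and put $F=\varphi\circ g-\varphi$ on $Y$. The zeros of $F$ are the fixed points of $g$. A \emph{chain} is a sequence $y_0,\dots,y_T$ of non-fixed points of $Y$ with
\[
F(y_{t+1})=F(g(y_t)),\qquad0\le t<T.
\]
The step $t$ is a \emph{jump} if $y_{t+1}\ne g(y_t)$. A function of the velocity cannot tell a chain from a trajectory. We first show that this is harmless if the number of jumps is bounded.

\begin{lemma}[Lyapunov functions from chains]\label{lem:chain}
Let $Y$ be closed, let $F$ be proper, and let $g^t$ converge uniformly on compact subsets of $Y$ as $t\to\infty$. If every chain has fewer than $K$ jumps, then there is a smooth, radially unbounded $V\in\mathcal Q_0$ with $V(F(g(y)))<V(F(y))$ for all non-fixed $y\in Y$.
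\end{lemma}
\begin{proof}
We use the converse theorem of Kellett and Teel \cite{KT}. It states the following for an upper semicontinuous set-valued map $H$ on $\R^N$ with nonempty compact values. If all solutions of $\eta_{t+1}\in H(\eta_t)$ satisfy a common $\mathcal{KL}$ bound, then there is a smooth $V$, bounded above and below by $\mathcal K_\infty$ functions of $\norm\eta$, with $V(\eta')<V(\eta)$ for $\eta\ne0$ and $\eta'\in H(\eta)$.

Take
\[
H(\eta)=\{0\}\cup\{F(g(y))\mid y\in Y,\ F(y)=\eta\}.
\]
As $F$ is proper, $H$ is locally bounded and has a closed graph. Hence, it has the required regularity. Also, $H(0)=\{0\}$. It remains to find the $\mathcal{KL}$ bound.

The sets $Y_r=\{y\in Y\mid\norm{F(y)}\le r\}$ are compact. Define
\[
\beta_0(r,t)=\sup\{\norm{F(g^j(y))}\mid y\in Y_r,\ j\ge t\}.
\]
By uniform convergence, $\beta_0$ is finite and tends to $0$ as $t\to\infty$. Moreover, $\beta_0(r,0)\to0$ as $r\to0$. Indeed, the terms with large $j$ are uniformly small on $Y_1$, and each of the finitely many other terms is continuous and vanishes on $\bigcap_{r>0}Y_r$. Hence, $\beta_0\le\beta$ for some $\beta\in\mathcal{KL}$ with $\alpha(r):=\beta(r,0)\ge r$.

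Consider a solution with $T\ge1$ and $\eta_T\ne0$. Then $\eta_0,\dots,\eta_T$ are all nonzero, and $\eta_t=F(y_t)$ for some chain. Its jumps divide $[0,T]$ into at most $K$ intervals $[t_0,t_1]$, with shared endpoints, on each of which $\eta_t=F(g^{t-t_0}(y_{t_0}))$. One interval has length at least $T/K$. Therefore,
\[
\norm{\eta_T}\le\alpha^K\big(\beta(\alpha^K(\norm{\eta_0}),T/K)\big),
\]
where $\alpha^K$ is the $K$-th iterate of $\alpha$. This is the required bound.
\end{proof}

The next lemma provides properness.

\begin{lemma}[Expanding coordinates]\label{lem:theta}
Given $\delta_1,\delta_2,\ldots>0$, there is a smooth diffeomorphism $\theta$ of $\R^q$ with symmetric Jacobian $D\theta\succeq I$, such that $\norm{\theta(y')-\theta(y)}\ge j$ whenever $\norm y\ge j+1$ and $\norm{y'-y}\ge\delta_j$.
\end{lemma}
\begin{proof}
Let $\ell\ge1$ be smooth and nondecreasing with $\ell(j^2)\ge j/\min\{\delta_j,1\}$, and put $\theta(y)=\ell(\norm y^2)y$. Then $D\theta(y)\succeq\ell(\norm y^2)I$, so $\theta$ is strongly monotone and a diffeomorphism. Let $e$ be the unit vector from $y$ to $y'$, and integrate $e^\top D\theta\,e$ along the segment between them. On an initial part of length $\min\{\delta_j,1\}$, the integrand is at least $\ell(j^2)$. Hence, $e^\top(\theta(y')-\theta(y))\ge j$.
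\end{proof}

The main step is to bound the number of jumps for all parameter values at once.

\begin{lemma}[Generic liftings]\label{lem:generic}
Let $g_\omega:\R^q\to\R^q$ be jointly $\mathcal C_1$ in its argument and in $\omega\in\R^\mu$, $\mu\ge0$. Let $\theta$ be as in Lemma~\ref{lem:theta}, and put $N=q+\mu+1$ and $K=q+1$. There is a smooth embedding $\varphi:\R^q\to\R^N$, with $\varphi-(\theta,0)$ bounded, such that the following holds. For every $\omega$ and every forward invariant set $Y$ of $g_\omega$ in which all periodic points are fixed, every chain in $Y$ has fewer than $K$ jumps.
\end{lemma}
\begin{proof}
Take
\[
\varphi(y)=(\theta(y),0)+e^{-\norm y^2}P_\sigma(y),
\]
where $P_\sigma:\R^q\to\R^N$ is the polynomial map of degree less than $4K$ with coefficient vector $\sigma$. For small $\sigma$, the second term has Lipschitz constant at most $1/2$. The first $q$ components of $\varphi$ then form a diffeomorphism, so $\varphi$ is an embedding.

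\emph{Independence.} Fix $\omega$ and write $g=g_\omega$. For distinct nonperiodic points $y$, the differences of point masses $\delta_{g(y)}-\delta_y$ are linearly independent. To see this, let $A$ be the set of points with a nonzero coefficient in a nontrivial linear relation. The mass at each $y\in A$ has to cancel, so $A\subseteq g(A)$. As $A$ is finite, $g$ then permutes $A$, which contradicts nonperiodicity. Polynomials of degree less than $4K$ interpolate arbitrary values at $4K$ points. Consequently, for any $i\le2K$ distinct nonperiodic points, the affine map from $\sigma$ to the values of $F$ at these points is onto $\R^{iN}$.

\emph{Counting.} Consider the $jN$ equations
\begin{equation}\label{eq:jumps}
F(y_i^-)=F(y_i^+),\qquad i=1,\dots,j,
\end{equation}
for fixed integers $l_i\ge1$, in the following two cases.
\begin{enumerate}
\item[(a)] $j=K$, and $y_{i+1}^-=g_\omega^{l_i}(y_i^+)$ for $i<K$. The unknowns are $\omega,y_1^-,y_1^+,\dots,y_K^+$. Their dimension is $\mu+(K+1)q$, which is less than $KN$ because $K(\mu+1)>q+\mu$.
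\item[(b)] $1\le j\le K$, and $y_{i+1}^-=g_\omega^{l_i}(y_i^+)$ for all $i$, with indices modulo $j$. The unknowns are $\omega,y_1^+,\dots,y_j^+$. Their dimension is $\mu+jq<jN$.
\end{enumerate}
In each case, apply (G) on the open set of unknowns where the map $\sigma\mapsto(F(y_i^+)-F(y_i^-))_{i\le j}$ is surjective. By independence, this set contains all choices for which the $2j$ points are distinct and nonperiodic. There are countably many choices of $j$ and the $l_i$. Hence, we can fix a small $\sigma$ for which neither (a) nor (b) has a solution with distinct nonperiodic points.

\emph{Chains.} With a jump at step $t$, associate the pair $(y^-,y^+)=(g(y_t),y_{t+1})$. Its two points are distinct and have the same nonzero value of $F$, so they are nonperiodic. Pairs with different values of $F$ are disjoint. Therefore, by (a), a chain with distinct values $F(y_t)$ has fewer than $K$ jumps.

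Suppose that a chain repeats a value, and choose $t_0<t_1$ with $F(y_{t_0})=F(y_{t_1})$ and $t_1-t_0$ minimal. Then $y_{t_0},\dots,y_{t_1-1},y_{t_0}$ is a closed chain whose steps end in distinct values of $F$. It has a jump, because $y_{t_0}$ is not periodic. At most $K$ jumps would give a solution of (b), and more than $K$ jumps would give a solution of (a). Hence, no chain repeats a value.
\end{proof}

\begin{lemma}[Uniform convergence]\label{lem:uniform}
If \eqref{eq:sys} is globally USAS and $W\subseteq\Weq$ is compact, then $\kappa$ is continuous on $W$, and $f_w^t(x)\to\kappa(w)$ uniformly on compact subsets of $\R^n\times W$.
\end{lemma}
\begin{proof}
Fix $w_0\in W$ and $0<\varepsilon<r$, and let $B_r$ be the closed ball of radius $r$ around $\kappa(w_0)$. By stability, there is a $\delta\in(0,\varepsilon)$ with $f_{w_0}^t(B_\delta)\subseteq B_{\varepsilon/2}$ for all $t$. By stability, attraction and compactness of $B_r$, there is a $T\ge1$ with $f_{w_0}^T(B_r)\subseteq B_{\delta/2}$. For $w\in W$ near $w_0$, we then have $f_w^T(B_r)\subseteq B_\delta$, and $f_w^t(B_\delta)\subseteq B_\varepsilon$ for $t\le T$. It follows that $f_w^t(B_r)\subseteq B_\varepsilon$ for all $t\ge T$, and hence $\kappa(w)\in B_\varepsilon$. This gives continuity, and a finite cover of $W$ gives uniform convergence.
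\end{proof}

We can now prove the theorem. The set $W_j=\{w\in\Weq\mid\norm w\le j,\ \norm{\kappa(w)}\le j\}$ is compact, being the projection of a compact set of equilibrium pairs. Hence, there is a $\delta_j>0$ with $\norm{f_w(x)-x}\ge\delta_j$ for $w\in W_j$ and $j+1\le\norm x\le j+2$. Take $\theta$ from Lemma~\ref{lem:theta}. Each $w_*\in\Weq$ lies in $W_j$ for all large $j$, so $\theta\circ f_{w_*}-\theta$ is proper.

For dimension $n+m+1$, apply Lemma~\ref{lem:generic} with $g_\omega=f_\omega$, $q=n$ and $\mu=m$. For dimension $\nu(n)$, take $\varphi=\Phi\circ\theta$, which has no parallelograms and therefore admits no jumps. In both cases, every $F_{w_*}$ is proper. By Lemma~\ref{lem:uniform}, we can apply Lemma~\ref{lem:chain} with $Y=\R^n$ and $g=f_{w_*}$, which gives a velocity Lyapunov function at $w_*$.

\subsection{Proof of Theorem~\ref{thm:single}}\label{pf:single}

Let $g(x,w)=(f(x,w),w)$ and $Y=\R^n\times W$. By Lemma~\ref{lem:uniform}, the iterates $g^t$ converge uniformly on compact subsets of $Y$, and the fixed points in $Y$ form a compact set. In particular, all periodic points in $Y$ are fixed. For all large $j$, the function $\norm{g(y)-y}$ has a positive lower bound $\delta_j$ on $\{y\in Y\mid j+1\le\norm y\le j+2\}$. Lemma~\ref{lem:theta} thus gives a $\theta$ for which $\theta\circ g-\theta$ is proper on $Y$. Apply Lemma~\ref{lem:generic} with $q=n+m$ and $\mu=0$, and then Lemma~\ref{lem:chain}.

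\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We first show that families of finite lists can be built into a deadbeat system. A \emph{pattern} is a smooth map $(u,\omega)\mapsto(p_0,\dots,p_L)\in(\R^n)^{L+1}$, defined on an open subset of $\R^n\times\R^m$, such that everywhere the points $p_i$ are distinct and the matrices $\partial p_i/\partial u$ are invertible.

\begin{lemma}[Realization of patterns]\label{lem:real}
Let $n\ge2$ and $m\ge1$. For any countable family of patterns, there is a smooth deadbeat system such that every value $(p_0,\dots,p_L)$ of every pattern is the beginning of a trajectory with a constant input. Its equilibrium map is $\kappa(w)=(w_1,\dots,w_{\min\{m,n\}},0,\dots,0)$.
\end{lemma}
\begin{proof}
Fix a pattern and a point $(u^\circ,\omega^\circ)$ of its domain, with values $p_i^\circ$. As $n\ge2$, there is a point $o$ that lies on no line through two of the $p_i^\circ$ and whose first coordinate $o_1$ exceeds all of theirs. Choose closed balls $B_i\subset\{x\mid x_1<o_1\}$ around the $p_i^\circ$, so small that the convex hull of $B_i\cup\{o\}$ meets no $B_j$ with $j\ne i$.

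For $i<L$, the inverse function theorem gives a smooth map $T_i$, defined near $(p_i^\circ,\omega^\circ)$ and with values in $B_{i+1}$, such that
\begin{equation}\label{eq:Ti}
T_i(p_i(u,\omega),\omega)=p_{i+1}(u,\omega)
\end{equation}
near $(u^\circ,\omega^\circ)$. Choose smooth functions $\chi_i,\tilde\chi_i$ with values in $[0,1]$, compactly supported in the intersection of the domain of $T_i$ with $B_i\times\{\norm{\omega-\omega^\circ}<1\}$. We require that $\chi_i=1$ near $(p_i^\circ,\omega^\circ)$ and that $\tilde\chi_i=1$ on the support of $\chi_i$. On some neighborhood of $(u^\circ,\omega^\circ)$, both \eqref{eq:Ti} and $\chi_i(p_i(u,\omega),\omega)=1$ hold for all $i<L$.

Countably many such neighborhoods cover the domains of all patterns. Assign to the $j$-th one the input ball $\norm{w-R_je_1}<1$, where $R_j\ge o_1+1$ for its point $o$, and $R_{j+1}\ge R_j+3$. On this ball, put $\omega=\omega^\circ+w-R_je_1$ and
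\[
f(x,w)=\kappa(w)+\sum_{i<L}\Big[\tilde\chi_i(x,\omega)\big(o-\kappa(w)\big)+\chi_i(x,\omega)\big(T_i(x,\omega)-o\big)\Big].
\]
For all other $w$, put $f(x,w)=\kappa(w)$. The input balls are disjoint and locally finite, so $f$ is smooth. By \eqref{eq:Ti}, it realizes all values of all patterns.

Fix $w$ in one of the input balls. For $x\in B_i$ with $i<L$, the point $f_w(x)$ lies either in the convex hull of $B_{i+1}\cup\{o\}$ or on the segment from $\kappa(w)$ to $o$. This segment lies in $\{x\mid x_1\ge o_1\}$. Hence, $f_w(x)$ is in $B_{i+1}$ or outside all the balls. Every point outside $B_0\cup\dots\cup B_{L-1}$, including $\kappa(w)$, is mapped to $\kappa(w)$. Therefore, $f_w^{L+1}\equiv\kappa(w)$.
\end{proof}

Next, we give the topological ingredient. Let $\mathbb B$ be the closed unit ball of $\R^n$, and put $\lambda(u)=(1-\norm u^2)/8$. Let $\mathbb S$ be the unit sphere of $\R^{r+1}$, whose elements we also regard as real polynomials of degree at most $r$. Let $\Gamma$ be the group of the eight signed permutations of a pair $(s,v)$, and let $\epsilon(\pi)$ be the product of the two signs of $\pi\in\Gamma$. The group acts on $(u,s,v)\in\mathbb B\times\mathbb S\times\mathbb S$, where $u$ is multiplied by $\epsilon(\pi)$.

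\begin{lemma}[Parity]\label{lem:parity}
Let $r\ge2$ be a power of two. Let $G:\mathbb B\times\mathbb S\times\mathbb S\to\R^{n+2r}$ be smooth, independent of $(s,v)$ for $\norm u=1$, and such that $G\circ\pi=\epsilon(\pi)G$ for all $\pi\in\Gamma$. Then $G$ has a zero.
\end{lemma}
\begin{proof}
The map
\[
G_0(u,s,v)=\big(u,\ \lambda(u)s(1)v(1),\ \dots,\ \lambda(u)s(2r)v(2r)\big)
\]
satisfies the same assumptions. An element of $\mathbb S$ has at most $r$ roots. Hence, $G_0$ vanishes exactly when $u=0$, $s$ vanishes at $r$ of the points $1,\dots,2r$, and $v$ vanishes at the other $r$. This gives $4\binom{2r}r$ zeros. They are nondegenerate. Indeed, a tangent vector $(\dot u,\dot s,\dot v)$ in the kernel of $DG_0$ has $\dot u=0$, while $\dot s$ vanishes at the roots of $s$ and $\dot v$ at those of $v$. Thus, $\dot s$ and $\dot v$ are multiples of $s$ and $v$, and they are zero by tangency.

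Let $\Sigma$ be the closed set where $\norm u=1$ or $s=\pm v$. It contains no zero of $G_0$. Its complement $\mathcal M$ is a manifold without boundary of dimension $n+2r$, on which $\Gamma$ acts freely.

Suppose that $G$ has no zero. For a square matrix $A$ and $\vartheta\in[0,1]$, put $H_\vartheta=(1-\vartheta)G+\vartheta AG_0$. On $\Sigma$, the values of $(G,G_0)$ are parametrized by the sphere $\norm u=1$ and by two manifolds of dimension $n+r$. Together with $\vartheta\in(0,1)$, this gives at most $n+r+1<n+2r$ parameters. As $G_0\ne0$ on $\Sigma$, the dependence on $A$ is surjective. By (G), there is an invertible $A$ for which no $H_\vartheta$, $\vartheta\in[0,1]$, has a zero in $\Sigma$. The zero set of the homotopy is then a compact subset of $\mathcal M\times[0,1]$.

The maps $H_\vartheta$ are sections of the vector bundle $(\mathcal M\times\R^{n+2r})/\Gamma$ over $\mathcal M/\Gamma$, and they are transverse to the zero section for $\vartheta=0,1$. After a compactly supported perturbation that keeps both ends fixed, the whole homotopy is transverse. Its zero set is then a compact one-dimensional manifold with $4\binom{2r}r/8=\frac12\binom{2r}r$ boundary points. The exponent of $2$ in $\binom{2r}r$ is the number of ones in the binary expansion of $r$, which is one. Hence, the number of boundary points is odd, which is impossible.
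\end{proof}

We now prove the theorem. Put $m'=\min\{m,\rho(n)\}$. For $u\in\mathbb B$ and unit vectors $s,v\in\R^n$, define
\begin{equation}\label{eq:abcd}
\begin{aligned}
a&=u+\lambda(u)(s+v),&\qquad b&=-u+\lambda(u)(s-v),\\
d&=u-\lambda(u)(s+v),&c&=-u-\lambda(u)(s-v).
\end{aligned}
\end{equation}
As $\norm{\nabla\lambda}\le1/4$ and $\norm{s\pm v}\le2$, each of these points has an invertible derivative with respect to $u$.

\emph{The system.} For $n=2$, we have $m'=1$, and we let $Z=\{(e_1,v)\mid\norm v=1\}$. For $n\ge3$, let $r=\rho(n)/2$. Then $2\le r\le n-1$, so we can regard $\mathbb S$ as a subset of $\R^n$, and we let
\[
Z=\{(s,v)\in\mathbb S\times\mathbb S\mid s(i)v(i)=0\text{ for }i=m'+1,\dots,2r\}.
\]
Prescribing $j\le r$ distinct roots cuts out a sphere of dimension $r-j$ in $\mathbb S$. Distributing the $2r-m'$ roots over $s$ and $v$ therefore shows that $Z$ is a finite union of products of spheres, each product having dimension $m'$. In both cases, $Z$ is covered by the images of finitely many smooth maps $\omega\mapsto(s(\omega),v(\omega))$ from $\R^m$ to $Z$.

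Substitute these maps in \eqref{eq:abcd} and form the three lists \eqref{eq:lists}. Restrict each list to the open set of $(u,\omega)$ where $\norm u<1$ and its entries are distinct. This gives finitely many patterns, and Lemma~\ref{lem:real} provides the system.

\emph{The obstruction.} Let $\varphi$ be a lifting of dimension at most $n+m'$. By appending zeros, we may assume that its dimension is $n+m'$. Put
\[
E(u,s,v)=\varphi(a)+\varphi(d)-\varphi(b)-\varphi(c).
\]
This map is unchanged under $(s,v)\mapsto(v,s)$ and $(s,v)\mapsto(-s,-v)$. It changes sign under $(u,s,v)\mapsto(-u,s,-v)$. For $\norm u=1$, it equals $2\varphi(u)-2\varphi(-u)$, which is nonzero and independent of $(s,v)$.

We claim that $E$ has a zero with $\norm u<1$ and $(s,v)\in Z$. For $n=2$, the map $E(u,e_1,v)$ is a continuous odd function of $(u,\sqrt{1-\norm u^2}\,v)$, which ranges over the unit sphere of $\R^4$. It takes values in $\R^3$, so the Borsuk--Ulam theorem applies. For $n\ge3$, define
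\[
G=\big(E,\ \lambda(u)s(m'+1)v(m'+1),\ \dots,\ \lambda(u)s(2r)v(2r)\big)\in\R^{n+2r}.
\]
If $\varphi$ is replaced by any smooth map, then $G$ has a zero by Lemma~\ref{lem:parity}. By uniform approximation and compactness, the same holds for $\varphi$ itself. At this zero, $\norm u<1$. Thus, $\lambda(u)>0$ and $(s,v)\in Z$, which proves the claim.

At the zero of $E$, suppose that $a=b$ or $a=c$. By injectivity, $d=c$ or $d=b$, respectively. Either case gives $a+d=b+c$, so $u=0$, and then $v=0$ or $s=0$. This is impossible. Hence, $(a,b,c,d)$ is a parallelogram. By Lemma~\ref{lem:par}(ii), one of the lists \eqref{eq:lists} has distinct entries and equal first and last lifted increments. This list is a value of one of the patterns, so it begins the required trajectory.

\subsection{Proof of Theorem~\ref{thm:convex}}\label{pf:convex}

For each finite list of distinct rational points $p_i^\circ$, take the pattern $p_i(u,\omega)=p_i^\circ+u$. By Lemma~\ref{lem:real}, there is one smooth deadbeat system in which every such list begins a trajectory with a constant input. Let $\varphi$ be any lifting.

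(i) Let $a,b,c,d$ be distinct rational points. For a common $V$, the list $(a,b,c,d)$ gives $V(\varphi(d)-\varphi(c))<V(\varphi(b)-\varphi(a))$, while $(c,d,a,b)$ gives the opposite inequality.

(ii) Let $U$ be the span of all differences $\varphi(x')-\varphi(x)$, and let $J=2\dim U$. Choose pairs $(x_i,x_i')$, $i=1,\dots,J$, whose differences $\eta_i=\varphi(x_i')-\varphi(x_i)$ consist of a basis of $U$ and its negatives. The convex hull of the $\eta_i$ is a neighborhood of $0$ in $U$. This remains true under small perturbations of the points, so we may take all of them rational and distinct. By continuity, there are two further distinct rational points $x_0,x_0'$ whose difference $\eta_0$ lies in this convex hull.

Let $w_*$ be a constant input that realizes $(x_0,x_0',x_1,x_1',\dots,x_J,x_J')$. A velocity Lyapunov function at $w_*$ satisfies $V(\eta_i)<V(\eta_0)$ for all $i\ge1$. Convex sublevel sets would give $V(\eta_0)\le\max_{i\ge1}V(\eta_i)$, a contradiction.

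\subsection{Proof of Theorem~\ref{thm:dissip}}\label{pf:dissip}

(i) On the compact set $\mathcal D=\varphi(X)-\varphi(X)$, define
\[
V(\varphi(x')-\varphi(x))=V_{\mathrm i}(x',x).
\]
This is well defined, because a nonzero difference determines $(x',x)$ and a zero difference implies $x'=x$. The map $X\times X\to\mathcal D$ is a continuous surjection between compact Hausdorff spaces, hence a quotient map, so $V$ is continuous. Extend $V$ to a nonnegative continuous function on $\R^N$ by the Tietze theorem, and add the distance to $\mathcal D$. The result is radially unbounded and vanishes only at $0$, so it belongs to $\mathcal Q_0$. As in \cite{KMC}, we now compare a trajectory with its own shift: applying \eqref{eq:id} to $x(\cdot+1)$ and $x(\cdot)$ gives \eqref{eq:vd}.

(ii) Let $(p_0,\dots,p_{\tau+1})$, with $\tau\in\{1,2\}$, be the list given by Lemma~\ref{lem:par}(ii). For $n\ge2$, the compactly supported smooth diffeomorphisms of $\R^n$ act transitively on lists of distinct points of a given length. Let $T$ be such a diffeomorphism with $T(p_i)=2^{-i}e_1$, and put
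\[
f(x,w)=T^{-1}\big(\tfrac12(T(x)+w_1e_1)\big),\qquad h(x,w)=T(x).
\]
For all $y$ and $w$, we have $2\norm{\frac12(y+w_1e_1)}^2-2\norm y^2\le\norm w^2-\norm y^2$. Applied to differences, this gives ID with $V_{\mathrm i}=2\norm{T(x)-T(\tilde x)}^2$. Applied to variations, it gives DD with $M=2DT^\top DT$, which is bounded and uniformly positive definite.

For $w\equiv0$, the trajectory from $p_0$ follows the list and is bounded. Let $X$ be a compact set that contains it. As $\xi_\Delta(\tau)=\xi_\Delta(0)$, summing \eqref{eq:vd} over $0\le t<\tau$ would give $0\le-\sum_{t<\tau}\norm{z_\Delta(t)}^2<0$, for any $\gamma$.

\end{document}
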